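\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Vm}{\mathcal{V}}
\newcommand{\Zm}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Hankel Singular Values Bound the Input/Output Node Cardinality of Approximate Disturbance Decoupling over Stable Networks with Randomly Perturbed Weights}
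\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stable linear networks with $n$ nodes, we bound the number of input and output nodes needed to attenuate the effect of disturbances on targets. Any node may be selected. Each edge weight carries an independent random relative perturbation of size $\rho$, within the stability margin and known to the designer. If the disturbance-to-target transfer matrix has $N$ Hankel singular values above $h$, our algorithm selects at most $2N$ inputs and $2N$ outputs. With probability at least $1-\delta$, a stabilizing dynamic feedback on these nodes has $H_\infty$ gain at most $h\cdot\mathrm{poly}(n,1/\rho,1/\delta)$, up to a logarithmic factor. Under a sector condition with fixed angle, the number of selected nodes is within two logarithmic factors of the minimum needed for gain $h/2$, and a weaker bound holds for static output feedback. Without the perturbation the guarantee fails.
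\end{abstract}

\section{Introduction}

This paper is concerned with the number of nodes that must be actuated and measured in a linear network in order to protect its target nodes from disturbances. We require internal stability and an $H_\infty$ gain of at most $\eps$, and we call this the $\eps$-Disturbance Decoupling Problem ($\eps$-DDP). When the inputs and outputs are given, both exact and almost decoupling are classical subjects \cite{TSH,WW}.

The problem of choosing as few nodes as possible for exact decoupling is posed by Lebon and Altafini \cite{LA} in terms of invariant node sets. Lebon, de Vlas, Fichte and Altafini \cite{LVFA} solve its static output feedback version by a min-cut on an extended network. Their optimum depends only on the graph, so a path of negligible gain costs as much as a dominant one, and stability is not required. For $\eps=0$ a cut is unavoidable: generically, the rank of the disturbance-to-target transfer matrix $P$ is the size of a minimum node cut \cite{vdW}, and one needs at least that many inputs and outputs. For $\eps>0$ the same argument only gives the lower bound $r(\eps)$, the largest number of singular values of $P(\ii\omega)$ above $\eps$. This can be far smaller than the cut. It is not clear that it can be approached, because it takes no account of causality or stability.

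We show that it can, after an independent random relative perturbation of size $\rho$ of each edge weight, in the spirit of smoothed analysis \cite{ST}. The graph and the signs of the weights are arbitrary. The network must be robustly stable, all nodes are available for selection, and the design uses the perturbed weights. For a threshold $h>0$, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item If $N(h)$ is the number of Hankel singular values of $P$ above $h$, then $2N(h)$ inputs and $2N(h)$ outputs suffice for a gain $O(\Lambda h)$ by dynamic feedback. Here $\Lambda$ is $n^6/(\rho\delta)$ times a logarithm (Theorem~\ref{thm:main}).
\item Under a sector condition with fixed angle, met for instance by small perturbations of stable undirected networks, this number is at most $r(h/2)$ times two logarithmic factors (Theorem~\ref{thm:opt}). Thus, up to these factors and the change of accuracy, the numerical rank of $P$ takes the place of the min-cut.
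\item Under the same condition a static output feedback suffices. The node count then has four logarithmic factors and a factor given by the in-degree of the targets. The gain is multiplied by $n$ and by a condition number of the network (Theorem~\ref{thm:static}).
\end{itemize}
On perturbed $d$-dimensional grids, polylogarithmically many nodes then achieve any inverse polynomial gain, while exact decoupling needs $2n^{1-1/d}$ (Example~\ref{ex:grid}). For special weights the first statement is false (Example~\ref{ex:bad}).

The closest earlier selection method is that of Manohar, Kutz and Brunton \cite{MKB}, who choose one sensor and one actuator per balanced mode by pivoting. They bound reconstruction errors and Gramian determinants, and they assess the closed loop numerically. Siami and Jadbabaie \cite{SJ} preserve the Hankel singular values with sparse time-varying schedules. Closed-loop criteria are treated by greedy sensor selection in \cite{TCPJ} and by convex optimization in \cite{DB}, and a related placement problem is shown to be hard to approximate in \cite{JOPT}. We know of no earlier bound, for general networks, on the nodes needed for a given closed-loop gain in terms of the singular values of $P$.

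\section{Background material}

Let $\Gm=(\Vm,\Em,A)$ be a weighted digraph with $\Vm=\{1,\dots,n\}$. The edge $(i,j)\in\Em$, $i\ne j$, goes from $i$ to $j$ and has weight $A_{ji}$. The other off-diagonal entries of $A\in\mathbb R^{n\times n}$ vanish, and the diagonal is arbitrary. Norms of matrices and operators are operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k$ is the $k$-th largest singular value. We write $RH_\infty$ for the proper, stable, real rational matrices and $\deg$ for the McMillan degree. The letter $c$ denotes absolute constants, whose value may change between occurrences.

Signals belong to $L^2=L^2(\mathbb R)$. The subspaces of signals supported in $t\le0$ and in $t\ge0$ are $L^2_-$ and $L^2_+$. The norms of the restrictions to these half-lines are $\|\cdot\|_-$ and $\|\cdot\|_+$. A transfer matrix is identified with its operator on $L^2$.

\subsection{Linear systems over networks}

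Let $\Dm,\Tm\subset\Vm$ be disjoint nonempty sets of disturbance and target nodes. Let $\Bm,\Cm\subseteq\Vm$ be sets of $m$ input and $p$ output nodes, which may meet each other and $\Dm\cup\Tm$. With $D,B,T^\top,C^\top$ formed by the corresponding elementary columns, the system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx .
\end{equation}
For $A$ Hurwitz we put $R(s)=(sI-A)^{-1}$ and
\[
P=TRD,\qquad P_u=TRB,\qquad P_y=CRD,\qquad P_0=CRB .
\]
The internally stabilizing controllers are given by $u=-Q(y-P_0u)$ with $Q\in RH_\infty$, and the closed loop is $z=(P-P_uQP_y)w$ \cite{ZDG}.

For $w,\xi\in L^2$, the state and the adjoint state are $x[w]=RDw$ and $\lambda[\xi]=R^*T^\top\xi$. With $\Mm=\frac{d}{dt}-A$, they satisfy
\begin{equation}\label{eq:M}
\Mm x[w]=Dw,\qquad \Mm^*\lambda[\xi]=T^\top\xi .
\end{equation}
The Hankel operator $\Gamma:L^2_-\to L^2_+$ of $P$ and its adjoint are $\Gamma w=(Tx[w])|_{t>0}$ and $\Gamma^*\xi=(D^\top\lambda[\xi])|_{t<0}$. They have rank at most $n$ and norm at most $\|P\|_\infty$.

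\begin{definition}
$N(h)$ is the number of singular values of $\Gamma$ larger than $h$, and $r(h)$ is the maximum over $\omega\in\mathbb R$ of the number of singular values of $P(\ii\omega)$ larger than $h$.
\end{definition}

The dual network is obtained by transposing $A$ and interchanging $\Dm$ and $\Tm$. Up to time reversal, its state is $\lambda$ and its Hankel operator is $\Gamma^*$.

\subsection{Standard results}

\begin{proposition}[\cite{Glover,ZDG}]\label{prop:std}
\leavevmode
\begin{enumerate}
\item[(a)] For $N=N(h)$, the balanced truncation $P_N=C_N(sI-A_N)^{-1}B_N$ of order $N$ satisfies $\|P-P_N\|_\infty\le2nh$.
\item[(b)] If $H\in RH_\infty$ has full column rank on the imaginary axis and at infinity, then $H=UO$ with $U,O,O^{-1}\in RH_\infty$, $U^*U=I$ and $\deg O\le\deg H$.
\item[(c)] (Nehari) Let $\Psi$ be proper and real rational, with no imaginary poles. If $|\ip{f}{\Psi g}|\le\gamma\|f\|\|g\|$ for all $f\in L^2_-$ and $g\in L^2_+$, then $\|\Psi-Q_0\|_\infty\le\gamma$ for some $Q_0\in RH_\infty$ with $\deg Q_0\le\deg\Psi$.
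\end{enumerate}
\end{proposition}

\begin{proposition}[Row selection, \cite{AK}]\label{prop:rows}
Given a real matrix $F$ with $N$ columns, polynomially many arithmetic operations produce a set $S$ of at most $N$ rows such that $F=JF_S$, where all entries of $J$ have modulus at most $2$.
\end{proposition}

\begin{proposition}[{\cite[Thm.~3.1]{EK}}]\label{prop:EK}
Let $F$ be a nowhere vanishing analytic map from a real interval to a Euclidean space, and let $g$ be a standard Gaussian vector. The expected number of zeros of $g^\top F$ in the interval is
\[
\frac1\pi\int\Big(\partial_a\partial_{a'}\log\big(F(a)^\top F(a')\big)\big|_{a'=a}\Big)^{1/2}da .
\]
\end{proposition}

\begin{proposition}[\cite{CP}]\label{prop:CP}
If a rational function $f$ satisfies $|f|\le1$ on the numerical range of a matrix $X$, then $\|f(X)\|\le1+\sqrt2$.
\end{proposition}

\section{Minimal Input/Output Cardinality $\eps$-DDP}

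\begin{problem}[Minimal Input/Output Cardinality $\eps$-DDP]\label{prob}
Given $\Gm$, $\Dm$, $\Tm$ and $\eps$, minimize $|\Bm|+|\Cm|$ subject to the existence of a proper, finite-dimensional, linear time-invariant output feedback for \eqref{eq:sys} whose closed loop is internally stable and has $H_\infty$ gain from $w$ to $z$ at most $\eps$.
\end{problem}

We denote the minimum by $\mu(\eps)$, and by $\mu_s(\eps)$ when the feedback must be static, $u=-Gy$.

\begin{proposition}\label{prop:lower}
If $A$ is Hurwitz, then $\mu_s(\eps)\ge\mu(\eps)\ge2r(\eps)$ for all $\eps\ge0$.
\end{proposition}
\begin{proof}
At every frequency $P_uQP_y$ has rank at most $\min\{m,p\}$. Hence $\|P-P_uQP_y\|_\infty\le\eps$ implies $r(\eps)\le\min\{m,p\}$.
\end{proof}

For the upper bounds, fix a nominal matrix $\bar A$ and $\rho\in(0,1]$. For $\theta=(\theta_e)_{e\in\Em}$, let $A(\theta)$ have the diagonal of $\bar A$ and the weight $\theta_e\bar A_{ji}$ on each edge $e=(i,j)$.

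\begin{assumption}\label{ass:1}
$A=A(\theta)$, where the $\theta_e$ are independent and uniform on $[1-\rho,1+\rho]$. There are $\alpha>0$ and $\kappa\ge1$ such that, for all complex $\theta$ with $\max_e|\theta_e-1|\le2\rho$, the matrix $A(\theta)$ is Hurwitz and
\[
\|(sI-A(\theta))^{-1}\|_\infty\le1/\alpha,\qquad \|A(\theta)\|\le\kappa\alpha .
\]
\end{assumption}

Every Hurwitz $\bar A$ is admissible: by the small gain theorem, one can take $1/\alpha=2\|(sI-\bar A)^{-1}\|_\infty$ and any $\rho\le\alpha/(2\|\bar A\|_F)$. The next condition is not needed for Theorem~\ref{thm:main}.

\begin{assumption}[Sector condition]\label{ass:2}
Assumption~\ref{ass:1} holds, and there is $\zeta\in(0,1]$ such that, for the same complex $\theta$ and all complex unit vectors $v$,
\[
-\operatorname{Re}v^*A(\theta)v\ \ge\ \max\{\alpha,\ \zeta|v^*A(\theta)v|\}.
\]
\end{assumption}

This inequality implies the stability and the resolvent bound of Assumption~\ref{ass:1}, so Assumption~\ref{ass:2} is inherited by principal submatrices. For small $\rho$ it holds with some $\zeta$ whenever $\bar A+\bar A^\top\prec0$, and with $\zeta=1/3$ if moreover $\bar A=\bar A^\top$.

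From now on $h>0$ and $\delta\in(0,1)$ are fixed independently of $\theta$, and
\begin{equation}\label{eq:par}
\ell=\log\Big(\mathrm e+\frac1{\alpha h}\Big),\qquad
\Lambda=\frac{n^6\ell}{\rho\delta},\qquad
\Lm=\frac{\ell\log(2\kappa)}{\zeta},\qquad
\eta=\frac{h}{1+\kappa}.
\end{equation}

\section{Solving the minimal input/output cardinality $\eps$-DDP}

\subsection{The selection algorithm}

For $w\in L^2_-$ and $\xi\in L^2_+$ define
\[
|w|^2=\|w\|^2+h^{-2}\|\Gamma w\|^2,\qquad |\xi|^2=\|\xi\|^2+h^{-2}\|\Gamma^*\xi\|^2 .
\]
A past disturbance with moderate $|w|$ is harmless, in that its future effect on the targets is of order $h$. For each node $i$ let
\begin{equation}\label{eq:phi}
\varphi_i(w)^2=\min_{w'\in L^2_-}\Big\{|w'|^2+\eta^{-2}\|x_i[w-w']\|_-^2\Big\}.
\end{equation}
This is the squared distance from a linear function of $w$ to a closed subspace of a Hilbert space, so the minimum is attained and $\varphi_i$ is a Hilbert seminorm. It is moderate when the past of node $i$ can be explained by a harmless disturbance. The choices $w'=w$ and $w'=0$ give
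\begin{equation}\label{eq:phi2}
\varphi_i(w)\le|w|,\qquad \varphi_i(w)\le\eta^{-1}\|x_i[w]\|_- .
\end{equation}

\begin{algorithm}[ht]
\caption{Input and output nodes for the $\eps$-DDP}\label{alg:1}
\begin{algorithmic}
\State \textbf{Data:} $A$, $\Dm$, $\Tm$, $h$, $\eta$
\State \textbf{Result:} $\Bm$, $\Cm$
\State $\Cm\gets$ Algorithm~\ref{alg:2} applied to the network;
\State $\Bm\gets$ Algorithm~\ref{alg:2} applied to the dual network.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Select the output nodes}\label{alg:2}
\begin{algorithmic}
\State \textbf{Data:} $A$, $\Dm$, $\Tm$, $h$, $\eta$
\State \textbf{Result:} $\Cm=\Cm_1\cup\Cm_2$ (empty if $N(h)=0$)
\State Compute $N=N(h)$, the matrix $C_N$, and the span $\Sm\cong\mathbb R^N$ of the $N$ leading right singular vectors of $\Gamma$;
\State Apply Proposition~\ref{prop:rows} to $C_N$, and let $\Cm_1\subseteq\Tm$ index the selected rows;
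\State For each node $i$, compute $F_i\in\mathbb R^{N\times N}$ with $\varphi_i(w)=\|F_iw\|$ on $\Sm$;
\State Apply Proposition~\ref{prop:rows} to the stack of $F_1,\dots,F_n$, and let $\Cm_2$ be the set of $i$ such that a row of $F_i$ is selected.
\end{algorithmic}
\end{algorithm}

By construction $|\Bm|,|\Cm|\le2N(h)$. All steps are finite-dimensional. To see this, let $\Rm w=x[w](0)$, and let $X=\Rm\Rm^*$ and $Y$ be the Gramians of $(A,D,T)$. Then $\Gamma^*\Gamma=\Rm^*Y\Rm$, so $\Sm$ is spanned by signals $\Rm^*a$ with $a$ an eigenvector of $YX$. Let $X_i$ be the stabilizing solution of the Kalman filter equation
\[
AX_i+X_iA^\top+DD^\top-\eta^{-2}X_ie_ie_i^\top X_i=0 ,
\]
where $e_i$ is the $i$-th elementary vector. By the least-squares interpretation of this filter, the range of $\Rm$ is that of $X_i$, and the minimum of $\|v\|^2+\eta^{-2}\|x_i[v]\|_-^2$ subject to $\Rm v=X_ig$ is $g^\top X_ig$. Substituting $v=w-w'$ in \eqref{eq:phi} gives
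\[
\varphi_i(\Rm^*a)^2=\min_{g\in\mathbb R^n}\big\{a^\top Xa-2a^\top X_ig+g^\top X_ig+h^{-2}(Xa-X_ig)^\top Y(Xa-X_ig)\big\}.
\]
Hence Algorithm~\ref{alg:1} requires $O(n)$ Lyapunov, Riccati and eigenvalue problems of size at most $n$, and polynomially many further arithmetic operations. We make no claim about bit complexity.

\subsection{Feasibility}

We begin with the only probabilistic step. If a family of matrices has locally maximal rank, its derivative maps the kernel into the image (see, e.g., \cite{Flanders}). The following lemma is a quantitative form of this fact. It says that no edge couples a harmless disturbance appreciably with a harmless adjoint signal.

\begin{lemma}\label{lem:edge}
Under Assumption~\ref{ass:1}, with probability at least $1-\delta$ there are $t_e\ge0$ with $\sum_{e\in\Em}t_e\le8n^3\ell/(\rho\delta)$ such that
\begin{equation}\label{eq:edge}
\big|A_{ji}\ip{\lambda_j[\xi]}{x_i[w]}\big|\le t_e\,h\,|\xi|\,|w|
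\end{equation}
for every edge $e=(i,j)$ and all $w\in L^2_-$, $\xi\in L^2_+$.
\end{lemma}

\begin{proof}
Fix $e=(i,j)$ and all the other weights. Write $\theta_e=1+\rho a$ and $\Phi(a)=\Gamma/h$. By Assumption~\ref{ass:1}, $\Phi$ is holomorphic near the disc $|a|\le2$, where it has rank at most $n$ and norm at most $1/(\alpha h)$. For real $a$ let
\[
Z(a)=(I+\Phi\Phi^*)^{-1/2}\,\Phi'\,(I+\Phi^*\Phi)^{-1/2}.
\]
We claim that
\begin{equation}\label{eq:avg}
\frac12\int_{-1}^1\|Z(a)\|\,da\le4n\ell .
\end{equation}
Compress $\Phi$ to the first $k$ vectors of real orthonormal bases of $L^2_\mp$. This preserves the rank and norm bounds. Since $\Phi$ and $\Phi'$ are compact, their compressions converge in norm as $k\to\infty$. By Fatou's lemma it suffices to prove \eqref{eq:avg} when $\Phi$ is a finite matrix.

Let $F(a)$ be the vector of all square minors of $\Phi(a)$, including the empty minor $1$. By the Cauchy--Binet formula,
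\[
F(a)^\top F(a')=\det\big(I+\Phi(a)^\top\Phi(a')\big),\qquad
\|F(a)\|^2=\det(I+\Phi^*\Phi)\in[1,\mathrm e^{2n\ell}]\quad(|a|\le2).
\]
At real $a'=a$, and with $W=(I+\Phi^\top\Phi)^{-1}$, the mixed derivative of the logarithm of the first determinant is
\[
\operatorname{tr}\big[W\Phi'^\top(I-\Phi W\Phi^\top)\Phi'\big]=\|Z(a)\|_F^2,
\]
because $I-\Phi W\Phi^\top=(I+\Phi\Phi^\top)^{-1}$. Let $f=g^\top F$ with $g$ a real standard Gaussian vector. By Proposition~\ref{prop:EK}, the expected number of zeros of $f$ in $[-1,1]$ is $\pi^{-1}\int_{-1}^1\|Z\|_F\,da$.

On the other hand, by Jensen's formula, $\log2$ times the number of zeros of $f$ in $|a|\le1$ is at most the mean of $\log|f|$ on $|a|=2$ minus $\log|f(0)|$. On that circle $\mathbb E\log|f|\le\log\|F\|\le n\ell$. Moreover $\mathbb E\log|f(0)|>-1$, since $f(0)$ is a centered Gaussian variable of variance at least $1$. Therefore $\int_{-1}^1\|Z\|_F\,da\le\pi(n\ell+1)/\log2$, which gives \eqref{eq:avg} because $n\ell\ge2$.

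Now $\partial P/\partial\theta_e=\bar A_{ji}TRe_je_i^\top RD$, so
\[
\ip{\xi}{\Phi'w}=\frac{\rho}{h}\,\bar A_{ji}\ip{\lambda_j[\xi]}{x_i[w]} .
\]
The left side has modulus at most $\|Z\|\,|\xi|\,|w|$, and $|A_{ji}|\le2|\bar A_{ji}|$. Thus \eqref{eq:edge} holds with $t_e=2\|Z\|/\rho$, and $\mathbb E\,t_e\le8n\ell/\rho$ by \eqref{eq:avg}. There are fewer than $n^2$ edges, and Markov's inequality concludes the proof.
\end{proof}

Next we show that a disturbance which has been almost invisible at the selected nodes looks harmless at every node.

\begin{lemma}\label{lem:node}
Let $\Cm$ be the result of Algorithm~\ref{alg:2}. If $w\in L^2_-$, $\|w\|\le1$ and $\|P_yw\|_-\le\eta$, then
\begin{enumerate}
\item[(a)] $\varphi_i(w)\le k_0:=6n^{3/2}$ for all $i\in\Vm$;
\item[(b)] $\|Pw\|_-\le6n^2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $w=w_0+w_1$ with $w_0\in\Sm$ and $w_1\perp\Sm$. Then $\|\Gamma w_1\|\le h$, so $\varphi_i(w_1)\le|w_1|\le\sqrt2$ for all $i$. For $j\in\Cm_2$, \eqref{eq:phi2} gives $\varphi_j(w)\le1$, hence $\|F_jw_0\|\le1+\sqrt2$. Each of the $N$ rows of any $F_i$ is a combination of at most $N$ selected rows, with coefficients of modulus at most $2$. Therefore $\varphi_i(w)\le2N^{3/2}(1+\sqrt2)+\sqrt2\le k_0$.

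(b) Let $S=\Cm_1$. We have $P_N=J(P_N)_S$ with $\|J\|\le2n$, so $\|P-JP_S\|_\infty\le(1+2n)2nh$ by Proposition~\ref{prop:std}(a). The rows of $P_S$ are rows of $P_y$. Hence $\|Pw\|_-\le2n\eta+(1+2n)2nh\le6n^2h$.
\end{proof}

The two lemmas combine into the following property, which takes the place of the cut condition of \cite{LVFA}.

\begin{definition}
The triple $(P,P_u,P_y)$ is $(\gamma,\eta)$-separated if $|\ip{\xi}{Pw}|\le\gamma$ for all $w,\xi\in L^2$ such that
\[
\|w\|\le1,\qquad \|\xi\|\le1,\qquad \|P_yw\|_-\le\eta,\qquad \|P_u^*\xi\|_+\le\eta .
\]
\end{definition}

\begin{lemma}\label{lem:sep}
Let $\Bm,\Cm$ be the result of Algorithm~\ref{alg:1}. On the event of Lemma~\ref{lem:edge}, the triple $(P,P_u,P_y)$ is $(10^3\Lambda h,\eta)$-separated.
\end{lemma}

\begin{proof}
Split $w$ and $\xi$ into their past and future parts. By causality,
\[
\ip{\xi}{Pw}=\ip{\xi_-}{Pw_-}+\ip{P^*\xi_+}{w_+}+\ip{\xi_+}{\Gamma w_-},
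\]
and also $\|P_yw_-\|_-\le\eta$ and $\|P_u^*\xi_+\|_+\le\eta$. By Lemma~\ref{lem:node}(b) and its dual, each of the first two terms has modulus at most $6n^2h$. For the third term we rename $w_-,\xi_+$ as $w,\xi$, and put $x=x[w]$ and $\lambda=\lambda[\xi]$.

By Lemma~\ref{lem:node}(a) and its dual, for each node $i$ there are $w^i\in L^2_-$ and $\xi^i\in L^2_+$ with
\begin{equation}\label{eq:loc}
|w^i|\le k_0,\quad |\xi^i|\le k_0,\quad \|x_i[w-w^i]\|_-\le k_0\eta,\quad \|\lambda_i[\xi-\xi^i]\|_+\le k_0\eta .
\end{equation}
Define vector signals componentwise by $x^0_i=x_i[w^i]$ and $\lambda^0_i=\lambda_i[\xi^i]$, and let $x^1=x-x^0$ and $\lambda^1=\lambda-\lambda^0$. All these signals have derivatives in $L^2$. By \eqref{eq:M} and bilinearity,
\begin{equation}\label{eq:four}
\ip{\xi}{\Gamma w}=\ip{\lambda}{\Mm x}
=\ip{\lambda^0}{Dw}+\ip{T^\top\xi}{x^0}-\ip{\lambda^0}{\Mm x^0}+\ip{\lambda^1}{\Mm x^1}.
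\end{equation}

\emph{First and second terms.} For $i\in\Dm$, the past of $\lambda^0_i$ is a component of $\Gamma^*\xi^i$, so
\begin{equation}\label{eq:D}
\|\lambda^0_i\|_-\le k_0h\qquad(i\in\Dm).
\end{equation}
As $w\in L^2_-$, the first term has modulus at most $nk_0h$. The same bound holds for the second term by duality.

\emph{Third term.} The $j$-th state equation for the disturbance $w^j$ gives
\[
(\Mm x^0)_j=(Dw^j)_j+\sum_{i:\,(i,j)\in\Em}A_{ji}\,x_i[w^j-w^i].
\]
Take the inner product with $\lambda^0_j=\lambda_j[\xi^j]$ and sum over $j$. By \eqref{eq:D} and \eqref{eq:edge},
\[
|\ip{\lambda^0}{\Mm x^0}|\le nk_0^2h+2k_0^2h\sum_et_e .
\]

\emph{Fourth term.} Integration by parts on $t<0$ gives
\[
\ip{\lambda^1}{\Mm x^1}=\int_0^\infty(\lambda^1)^\top\Mm x^1\,dt+\int_{-\infty}^0(\Mm^*\lambda^1)^\top x^1\,dt+\lambda^1(0)^\top x^1(0).
\]
By \eqref{eq:loc}, $\|x^1\|_-\le\sqrt n\,k_0\eta$. Since $x^1_i=x_i[w-w^i]$ and $\|w-w^i\|\le2k_0$, both $\|\dot x^1\|$ and $\|Ax^1\|$ are at most $2\sqrt n\,k_0(1+\kappa)$. Recalling that $(1+\kappa)\eta=h$, we get
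\[
\|x^1(0)\|^2\le2\|x^1\|_-\|\dot x^1\|\le4nk_0^2h .
\]
The dual estimates hold for $\lambda^1$. Thus each of the three summands has modulus at most $4nk_0^2h$.

Adding all the contributions, the original pairing $\ip{\xi}{Pw}$ has modulus at most
\[
12n^2h+36n^3h\Big(15n+\frac{16n^3\ell}{\rho\delta}\Big)\le10^3\Lambda h .\qedhere
\]
\end{proof}

The passage from separation to a controller is the usual reduction of model matching to the Nehari problem, in a form akin to Arveson's distance formula \cite{Arveson}.

\begin{lemma}\label{lem:ctrl}
Let $P,P_u,P_y\in RH_\infty$ be strictly proper and $(\gamma,\eta)$-separated. Then there is an $m\times p$ matrix $Q\in RH_\infty$ with
\[
\|P-P_uQP_y\|_\infty\le3\gamma,\qquad \|Q\|_\infty\le3\gamma/\eta^2 .
\]
If the three matrices have a common scalar denominator of degree $\nu$, then $\deg Q\le5\nu(m+p)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:std}(b) and its transpose, write
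\[
\begin{bmatrix}P_u\\ \eta I\end{bmatrix}=UO_1,\qquad
\begin{bmatrix}P_y&\eta I\end{bmatrix}=O_2V,\qquad
\tilde P=\begin{bmatrix}P&0\\0&0\end{bmatrix},
\]
where $U^*U=I$, $VV^*=I$, and $U,V,O_1^{\pm1},O_2^{\pm1}\in RH_\infty$. If $\tilde w=(w,w')$ and $V\tilde w\in L^2_+$, then $P_yw+\eta w'=O_2V\tilde w\in L^2_+$, so $\|P_yw\|_-\le\eta\|\tilde w\|$. Dually, if $\tilde\xi=(\xi,\xi')$ and $U^*\tilde\xi\in L^2_-$, then $\|P_u^*\xi\|_+\le\eta\|\tilde\xi\|$. Hence
\begin{equation}\label{eq:tilde}
|\ip{\tilde\xi}{\tilde P\tilde w}|\le\gamma\|\tilde\xi\|\|\tilde w\|
\quad\text{whenever } V\tilde w\in L^2_+\text{ and }U^*\tilde\xi\in L^2_- .
\end{equation}
Taking $\tilde w\in\ker V$ and any $\tilde\xi\in L^2_-$ gives $\|\tilde P\tilde w\|_-\le\gamma\|\tilde w\|$. As $\ker V$ is invariant under all time shifts, $\|\tilde P(I-V^*V)\|\le\gamma$. Dually, $\|(I-UU^*)\tilde P\|\le\gamma$.

Taking $\tilde w=V^*g$ and $\tilde\xi=Uf$ in \eqref{eq:tilde}, with $g\in L^2_+$ and $f\in L^2_-$, shows that Proposition~\ref{prop:std}(c) applies to $\Psi=U^*\tilde PV^*$. For the resulting $Q_0$,
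\[
\tilde P-UQ_0V=\tilde P(I-V^*V)+(I-UU^*)\tilde PV^*V+U(\Psi-Q_0)V
\]
has norm at most $3\gamma$. With $Q=O_1^{-1}Q_0O_2^{-1}$, its diagonal blocks are $P-P_uQP_y$ and $-\eta^2Q$.

For the last claim, $\deg O_1\le\nu m$ and $\deg O_2\le\nu p$. Moreover $\Psi=(O_1^*)^{-1}(P_u^*PP_y^*)(O_2^*)^{-1}$, where the middle factor has $p$ columns and a denominator of degree $3\nu$. Thus $\deg Q\le2\nu m+5\nu p$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, Algorithm~\ref{alg:1} returns at most $2N(h)$ input nodes and at most $2N(h)$ output nodes. With probability at least $1-\delta$, they form a feasible solution of Problem~\ref{prob} for $\eps=3\cdot10^3\Lambda h$.
\end{theorem}

\begin{proof}
If $N(h)=0$, then $\|P\|_\infty\le2nh$ and no feedback is needed. Otherwise Lemmas~\ref{lem:edge}, \ref{lem:sep} and~\ref{lem:ctrl} provide $Q$, and we use the controller $u=-Q(y-P_0u)$.
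\end{proof}

\begin{remark}\label{rem:model}
Both the nodes and the controller depend on the realized weights. The two directions of an undirected link are perturbed independently, so perturbations constrained to keep $A$ symmetric or Laplacian are not covered.
\end{remark}

\subsection{Near-optimality}

To compare Theorem~\ref{thm:main} with Proposition~\ref{prop:lower}, we relate $N$ to $r$. The tools are a rational approximation of the kind used for Lyapunov equations in \cite{Penzl}, and the quadrature formula of Clark \cite{Clark}. Put
\[
\nu(\tau)=\big(1+\lceil\log_2\kappa\rceil\big)\,k(\tau),\qquad
k(\tau)=\Big\lceil\frac3\zeta\log\Big(\mathrm e+\frac3{\alpha\tau}\Big)\Big\rceil .
\]

\begin{lemma}\label{lem:rat}
Under Assumption~\ref{ass:2}, for every realization of $A$ and every $\tau>0$:
\begin{enumerate}
\item[(a)] there is a strictly proper $\hat R\in RH_\infty$, with a scalar denominator of degree $\nu(\tau)$, such that $\|R-\hat R\|_\infty\le\tau$;
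\item[(b)] $N(4\tau)\le2\nu(\tau)\,r(2\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=k(\tau)$, $\nu=\nu(\tau)$ and
\[
\chi(s)=\prod_{j=0}^{\lceil\log_2\kappa\rceil}(s+2^j\alpha)^k,\qquad
b(s)=\frac{\chi(-s)}{\chi(s)},\qquad
\hat R(s)=\big(I-b(s)b(-A)\big)R(s).
\]
The matrix polynomial $\chi(s)\chi(-A)-\chi(-s)\chi(A)$ is divisible by $sI-A$, so $\chi\hat R$ is a polynomial of degree less than $\nu$.

A point $s$ of the numerical range of $-A$ has $\alpha\le|s|\le\kappa\alpha$ and $\operatorname{Re}s\ge\zeta|s|$. Some $a=2^j\alpha$ lies in $[|s|,2|s|]$, and then
\[
\Big|\frac{a-s}{a+s}\Big|^2=1-\frac{4a\operatorname{Re}s}{|a+s|^2}\le1-\frac{8\zeta}9 .
\]
The other factors of $b(s)$ have modulus at most $1$, so $\|b(-A)\|\le3\mathrm e^{-k\zeta/3}\le\alpha\tau$ by Proposition~\ref{prop:CP}. Since $|b(\ii\omega)|=1$, (a) follows.

(b) Let $\hat P=T\hat RD$, with Hankel operator $\hat\Gamma$. We work with complex Laplace transforms. For a Hurwitz polynomial $q$, let $\mathcal K_q$ be the space of vectors of strictly proper rational functions with denominator $q$. The range of $\hat\Gamma$ lies in $\mathcal K_\chi$, and that of $\hat\Gamma^*$ lies in $b^{-1}\mathcal K_\chi$. So the nonzero singular values of $\hat\Gamma$ are those of the form
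\begin{equation}\label{eq:form}
(\xi,f)\mapsto\ip{\xi}{\hat Pb^{-1}f}=\ip{b\xi}{\hat Pf},\qquad \xi,f\in\mathcal K_\chi .
\end{equation}
Here $b\xi$, $f$ and $\hat Pf$ all belong to $\mathcal K_{\chi^2}$.

The argument of $b(\ii\omega)^2$ is strictly monotone and $b(\infty)^2=1$, so $b(\ii\omega)^2=-1$ has exactly $2\nu$ real solutions $\omega_j$. The reproducing kernel of the scalar space $\mathcal K_{\chi^2}$ at $\ii\omega_j$ is $(1+b(s)^2)/(s-\ii\omega_j)$, and it vanishes at the other points $\ii\omega_l$. These $2\nu$ kernels are therefore an orthogonal basis, and
\[
\ip{f}{g}=\sum_{j=1}^{2\nu}\beta_j\,f(\ii\omega_j)^*g(\ii\omega_j)\qquad\text{on }\mathcal K_{\chi^2},
\]
with weights $\beta_j>0$. Consequently \eqref{eq:form} is the compression, by two isometries, of the block diagonal matrix with blocks $\hat P(\ii\omega_j)$. Each block has at most $r(2\tau)$ singular values above $3\tau$. Hence $\hat\Gamma$ has at most $2\nu\,r(2\tau)$ singular values above $3\tau$, and $\|\Gamma-\hat\Gamma\|\le\tau$ gives (b).
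\end{proof}

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{ass:2}, let $\Bm,\Cm$ be the result of Algorithm~\ref{alg:1} and let $\eps=3\cdot10^3\Lambda h$. With probability at least $1-\delta$,
\[
2r(\eps)\ \le\ \mu(\eps)\ \le\ |\Bm|+|\Cm|\ \le\ c\,\Lm\,r(h/2)\ \le\ c\,\Lm\,\mu(h/2).
\]
\end{theorem}

\begin{proof}
The outer inequalities follow from Proposition~\ref{prop:lower}, and the second from Theorem~\ref{thm:main}. For the third, $|\Bm|+|\Cm|\le4N(h)\le8\nu(h/4)\,r(h/2)$ by Lemma~\ref{lem:rat}(b), and $\nu(h/4)\le c\Lm$.
\end{proof}

\subsection{Static output feedback}

To obtain a static law, we first reduce the order of the controller and then store its state in some of the target nodes. The edges entering these nodes are cancelled, as is done for the edges of the cut in \cite{LA,LVFA}.

\begin{theorem}\label{thm:static}
Under Assumption~\ref{ass:2}, suppose that each target has at most $\Delta$ in-neighbours. There are absolute constants $c_1,c_2$ such that, with probability at least $1-\delta$,
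\[
\mu_s(c_1n\kappa\Lambda h)\ \le\ c_2(1+\Delta)\,\Lm^2\,r(h).
\]
\end{theorem}

\begin{proof}
Let $h'=2(1+\kappa)h$, $\eta'=2h$ and $\gamma=10^3n\Lambda h'$. We construct a static feedback with gain at most $17\gamma$. If $r(h)=0$ or $\gamma\ge1/\alpha$, no feedback is needed. So assume that $r(h)\ge1$ and $\eta'\le\gamma<1/\alpha$.

\emph{Step 1: deleting targets.} Fix an order on $\Tm$. For $0\le k<|\Tm|$, let $\Zm_k$ consist of the first $k$ targets, and let $\Gm_k$ be the network with $\Zm_k$ deleted. It satisfies Assumption~\ref{ass:2}, and we mark its data by a superscript $(k)$. Let $E_k$ be the block of $A$ that contains the edges from $\Zm_k$ to $\Vm\setminus\Zm_k$. In the open-loop network $\Gm$,
\[
z_{\Tm\setminus\Zm_k}=P^{(k)}w+T^{(k)}R^{(k)}E_k\,z_{\Zm_k}.
\]
Thus $P^{(k)}=HP$ with $\|H\|_\infty\le1+\kappa$, and so $r^{(k)}(h'/2)\le r(h)$.

Run Algorithm~\ref{alg:1} on each $\Gm_k$ with $h',\eta'$. By Lemma~\ref{lem:rat}(b) it selects $m,p\le c\Lm r(h)$ nodes. By Lemmas~\ref{lem:edge} and~\ref{lem:sep}, with $\delta/n$ in place of $\delta$, all the resulting triples are $(\gamma,\eta')$-separated with probability at least $1-\delta$. We work on this event.

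\emph{Step 2: a controller of low order.} Consider any $\Gm_k$ and drop the superscript. Apply Lemma~\ref{lem:rat}(a) with $\tau=\eta'(\alpha\eta')^4/512$, so that $\nu(\tau)\le c\Lm$. Form $\hat P,\hat P_u,\hat P_y,\hat P_0$ from $\hat R$. As $\tau\le\eta'$, signals $w,\xi$ that are admissible in the definition of separation for $(\hat P,\hat P_u,\hat P_y)$ give admissible signals $w/2,\xi/2$ for $(P,P_u,P_y)$. So the former triple is $(5\gamma,\eta')$-separated. Lemma~\ref{lem:ctrl} yields $Q$ with
\[
\|\hat P-\hat P_uQ\hat P_y\|_\infty\le15\gamma,\qquad \|Q\|_\infty\le g:=\frac{15}{\alpha\eta'^2}.
\]
Use the controller $u=-Q(y-\hat P_0u)$, built from minimal realizations of $Q$ and $\hat P_0$. Since $g\tau\le1/2$, it stabilizes $\Gm_k$ by the small gain theorem. The closed loop is $P-P_uQ'P_y$, where $Q'=(I+Q(P_0-\hat P_0))^{-1}Q$ and $\|Q'-Q\|_\infty\le2g^2\tau$. Its gain is at most
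\[
15\gamma+\tau\Big(1+\frac{3g}\alpha+\frac{2g^2}{\alpha^2}\Big)\le15\gamma+2\tau\Big(\frac{16}{(\alpha\eta')^2}\Big)^2=15\gamma+\eta'\le16\gamma .
\]
The order of the controller is at most $6\nu(\tau)(m+p)$. This is bounded by an integer $k^*=\lceil c\Lm^2\rceil r(h)$ that does not depend on $k$.

\emph{Step 3: static implementation.} If $k^*\ge|\Tm|$, take $\Bm=\Cm=\Tm$ and $u=-g_0z$ with $g_0>0$. By Assumption~\ref{ass:2} the closed loop is stable, and at each frequency $\alpha\|x\|^2+g_0\|z\|^2\le\|x\|\|w\|$. Its gain is at most $(4\alpha g_0)^{-1/2}$, which is below $\gamma$ for large $g_0$. At most $2k^*$ inputs and outputs are used.

Otherwise take $k=k^*$ and $\Zm=\Zm_k$. Write the controller of Step 2 for $\Gm_k$ as
\[
\dot x_K=A_Kx_K+B_Ky,\qquad u=C_Kx_K+D_Ky,
\]
adding decoupled stable states so that its order is exactly $k$. In $\Gm$, add inputs on $\Zm$, and add outputs on $\Zm$ and on its in-neighbours. For $\beta>0$ apply the static law
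\[
u_\Zm=-(Ax)_\Zm+A_Kx_\Zm+\beta B_Ky,\qquad u=\beta^{-1}C_Kx_\Zm+D_Ky,
\]
where $u$ and $y$ still denote the inputs and outputs of $\Gm_k$. Put $x_K=x_\Zm/\beta$. Since $\Zm\cap\Dm=\emptyset$, the result is the closed loop of Step 2, with an extra term $\beta E_kx_K$ in the state equation of $\Gm_k$ and extra target outputs $\beta x_K$. For small $\beta$ it is stable and has gain at most $17\gamma$. At most $m+p+(2+\Delta)k^*$ inputs and outputs are used.
\end{proof}

\begin{remark}
The gain matrix in Theorem~\ref{thm:static} may be dense and have large entries. As in \cite{LVFA}, only the number of nodes is counted.
\end{remark}

\section{Examples}

The first example compares the bounds with the min-cut. The second shows that the exceptional set of weights cannot be removed.

\begin{example}\label{ex:grid}
Fix $d\ge2$ and consider the grid $\{1,\dots,M\}^d$, with $M$ a multiple of $3$ and $n=M^d$. Let $\bar A$ have diagonal $-2d$ and weight $1$ in both directions of each grid edge. The nodes with first coordinate at most $M/3$ form $\Dm$, and those with first coordinate above $2M/3$ form $\Tm$. Take $\rho=1/(8M^2)$.

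The eigenvalues of $-\bar A$ are $\sum_{a=1}^d4\sin^2\frac{\pi j_a}{2M+2}$ for $j\in\{1,\dots,M\}^d$, and each lies in $[\|j\|^2/M^2,4d)$. Since $\|A(\theta)-\bar A\|\le4d\rho$, Assumption~\ref{ass:2} holds with $\alpha=d/(2M^2)$, $\kappa=10M^2$ and $\zeta=1/3$.

There are $M^{d-1}$ disjoint straight paths from $\Dm$ to $\Tm$. The corresponding minor of $P$ is rational in $\theta$, and it is nonzero when all other edges are removed. So almost surely $r(0)\ge M^{d-1}$, and exact decoupling needs $2n^{1-1/d}$ inputs and outputs. The cut between two adjacent layers has this cost, which is therefore the value returned by the algorithm of \cite{LVFA}.

To bound $r(h)$, let $k=\lceil2\ell\rceil$, $q=\lfloor M/(3k)\rfloor$ and $\psi(s)=U_q(1+s/(4d))/(q+1)$, where $U_q$ is the Chebyshev polynomial of the second kind. From $|U_q(t)|\le(1-t^2)^{-1/2}$ we get $|\psi|\le6\sqrt d\,k/\|j\|$ at the eigenvalue of $\bar A$ with index $j$. So $\psi(\bar A)$ has at most $N_0=(24\sqrt d\,k)^d$ singular values above $1/4$. For $W=I+A/(4d)$ and $\bar W=I+\bar A/(4d)$, the Chebyshev recurrence gives
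\[
U_l(W)-U_l(\bar W)=2\sum_{i=0}^{l-1}U_{l-1-i}(\bar W)(W-\bar W)U_i(W).
\]
As $\|U_i(\bar W)\|\le i+1$ and $\|W-\bar W\|\le\rho$, induction shows that this difference has norm at most $(l+1)/4$ for $l<M$. Hence $\sigma_{N_0+1}(\psi(A))\le1/2$, with $N_0$ rounded down, and $\psi(A)^k$ has at most $kN_0$ singular values above $2^{-k}$.

Now $(\psi(s)^kI-\psi(A)^k)R(s)$ is a polynomial in $A$ of degree less than $M/3$, and $TA^iD=0$ for $i\le M/3$. Therefore
\[
P(s)=\psi(s)^{-k}\,T\psi(A)^kR(s)D .
\]
The zeros of $\psi$ are real and $\psi(0)=1$, so $|\psi(\ii\omega)|\ge1$. Since $2^{-k}/\alpha\le h$, we obtain $r(h)\le kN_0=O(\ell^{d+1})$.

Let $\eps=n^{-a}$ with $a>0$ fixed, let $\delta=1/n$, and take for $h$ a sufficiently high fixed power of $1/n$. By Theorems~\ref{thm:opt} and~\ref{thm:static}, with probability at least $1-2/n$,
\[
\mu(\eps)=O(\log^{d+3}n),\qquad \mu_s(\eps)=O(\log^{d+5}n),
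\]
with constants depending on $d$ and $a$.
\end{example}

\begin{example}\label{ex:bad}
Take $k$ disturbance nodes $d_a$ and $k$ targets $t_b$, all with diagonal entry $-1$. For each pair $(a,b)$ add two nodes, with diagonal entries $-1$ and $-2$. Both receive an edge of weight $1$ from $d_a$, and they send edges of weights $-2$ and $3$, respectively, to $t_b$. Then $n=2k^2+2k$, and every entry of $P$ equals
\[
f(s)=\frac{s-1}{(s+1)^3(s+2)} .
\]
For these unperturbed weights, $N(h)\le4$ and $r(h)\le1$ for all $h$.

Suppose that $|\Bm|<k$ and $|\Cm|<k$. Then for some $a$ neither $d_a$ nor any of its out-neighbours is measured, so column $a$ of $P_y$ vanishes at $s=1$. Dually, some row $b$ of $P_u$ vanishes at $s=1$. For every $Q\in RH_\infty$, the $(b,a)$ entry of $P-P_uQP_y$ therefore has derivative $f'(1)=1/24$ at $s=1$. By Cauchy's estimate its norm is at least $1/24$. Thus $\mu(\eps)\ge k$ for all $\eps<1/24$. For $k>8$ and small $h$, the conclusion of Theorem~\ref{thm:main} fails at these weights.
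\end{example}

\section{Conclusions}

On a stable network with independently perturbed edge weights, approximate disturbance decoupling needs at most twice as many inputs, and twice as many outputs, as there are significant Hankel singular values. Under a sector condition with fixed angle, the minimal cardinality agrees with the numerical rank of the transfer matrix up to logarithmic factors and a polynomial change of accuracy. We have not tried to optimize the factor $n^6$ in that change. Unstable networks and perturbations that preserve symmetry remain open.

\begin{thebibliography}{99}

\bibitem{Arveson} W. Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 1975.

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem{Clark} D. N. Clark. One dimensional perturbations of restricted shifts. \emph{J. Analyse Math.}, 25, 1972.

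\bibitem{CP} M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.

\bibitem{DB} V. M. Deshpande and R. Bhattacharya. $\mathcal H_2/\mathcal H_\infty$ optimal control with sparse sensing and actuation. arXiv:2409.09596, 2024.

\bibitem{EK} A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.}, 32, 1995.

\bibitem{Flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37, 1962.

\bibitem{Glover} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39, 1984.

\bibitem{JOPT} A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas. Minimal reachability is hard to approximate. \emph{IEEE Trans. Autom. Control}, 64, 2019.

\bibitem{LA} L. C. G. Lebon and C. Altafini. Geometric control theory over networks: Minimal node cardinality disturbance decoupling problems. arXiv:2510.16689, 2025.

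\bibitem{LVFA} L. C. G. Lebon, J. de Vlas, J. K. Fichte, and C. Altafini. A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback. arXiv:2610.22735, 2026.

\bibitem{MKB} K. Manohar, J. N. Kutz, and S. L. Brunton. Optimal sensor and actuator selection using balanced model reduction. arXiv:1812.01574, 2018.

\bibitem{Penzl} T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.}, 40, 2000.

\bibitem{SJ} M. Siami and A. Jadbabaie. A separation theorem for joint sensor and actuator scheduling with guaranteed performance bounds. arXiv:2005.03143, 2020.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.

\bibitem{TSH} H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. \emph{Control Theory for Linear Systems}. Springer, 2001.

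\bibitem{TCPJ} V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie. LQG control and sensing co-design. arXiv:1802.08376, 2018.

\bibitem{vdW} J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Math. Control Signals Systems}, 4, 1991.

\bibitem{WW} S. Weiland and J. C. Willems. Almost disturbance decoupling with internal stability. \emph{IEEE Trans. Autom. Control}, 34, 1989.

\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}
\end{document}
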